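# A Short Validity Proof for a Corrected Two-Index Formulation of Location-Arc Routing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Fernández, Laporte and Rodríguez-Pereira on the validity of a binary two-index formulation for uncapacitated min-cost Location-Arc Routing Problems. As printed, the theorem is false: the formulation has the wrong optimal value on a cycle with six vertices. We add one term to its return-to-facility constraints and amend the set of edges that may be traversed twice. We then give a short proof that the corrected formulation has the right optimal value on every connected undirected graph with non-negative costs. Optimal routes are recovered by closing surplus facilities and taking Euler tours. The stronger assertion, that the constraints recognize exactly which binary vectors come from feasible routes, fails even after the correction. Unless NP = coNP, it fails for all constraints whose violation can be certified in polynomial time.

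**Key words:** Arc routing; location; integer programming; parity; Euler tours.

## 1 Introduction

In a Location-Arc Routing Problem (LARP), facilities are opened at some vertices of a graph, and prescribed edges are covered by closed walks based at these facilities. A two-index formulation records only the total number of traversals of each edge. It has few variables, but one must prove that routes can be recovered from these totals.

Ghiani and Laporte [5] solved an uncapacitated LARP by reduction to the Rural Postman Problem, for which they gave a binary formulation in [6]. Fernández, Laporte and Rodríguez-Pereira developed two-index formulations for fixed depots [3] and for depots to be located [4]. A node routing counterpart appears in [10].

The central result on the formulation of [4] is its Proposition 3.8, which asserts validity for two problems called MC-$p$-LARP and MC-LARP. The argument given there is the only one we know. It combines earlier optimality conditions, a four-case analysis of the *return-to-facility constraints* (RtFCs), and a three-case analysis of tour decompositions. All our references to [4] are to the authors' manuscript.

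The aim of this paper is a simpler proof of that result. Since the printed statement is false, what we prove is a corrected statement. Our contributions are the following:

- We prove that, after two corrections, the formulation has the same optimal value as the LARP and yields optimal routes once surplus facilities are closed (Proposition 3.2). This covers both problems and all the instances considered in [4]. Neither completeness of the graph nor the triangle inequality is needed.
- We replace the first case analysis with one parity count and avoid the second altogether. The proof uses only Euler's theorem and the cycle property of minimum spanning forests. It also shows that the RtFCs can be omitted.
- We give additional inequalities, in the same variables, that preserve the optimal value and make every binary point a feasible solution as it stands (Proposition 3.3).
- We show that the theorem fails without either correction. We also show that the constraints do not characterize the vectors of feasible solutions, contrary to what is argued in [4].

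Two ingredients come from earlier work, although we prove what we need of them. Keeping one facility per component is condition O5 of [4], and the spanning tree restriction on doubled edges goes back to [6]. The polyhedral study of the three-index formulation in [4] is a separate matter and is not treated here.

Section 2 defines the problems and proves an optimality condition. Section 3 contains the formulation and the validity proof. Section 4 presents the counterexamples, and Section 5 concludes.

## 2 Location-Arc Routing Problems

Let $G=(V,E)$ be a connected undirected graph without loops. We are given a non-empty set $R\subseteq E$ of *required edges*, a non-empty set $D\subseteq V$ of *potential locations*, traversal costs $c_e\ge0$, set-up costs $f_d\ge0$, and an integer $p\ge1$. The set of ends of required edges is $V_R$, and the components of $(V_R,R)$ are the *required components*.

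For $S\subseteq V$, let $\delta(S)$ and $\gamma(S)$ be the sets of edges with exactly one end and with both ends in $S$, respectively. For a vector $a$ we write $a(X)=\sum_{i\in X}a_i$.

**Definition 2.1** A *feasible solution* consists of a set $Z\subseteq D$ of at most $p$ *open* facilities and one route for each $d\in Z$, such that every required edge is traversed. The *route* of $d$ is a closed walk through $d$ that has at least one edge and visits no other open facility. If $t_e$ is the total number of traversals of $e$, the cost is
$$f(Z)+\sum_{e\in E}c_et_e .$$
The LARP asks for a feasible solution of least cost. The MC-$p$-LARP is the case $f=0$, and the MC-LARP is the case $p=|D|$.

Several routes of one facility can be concatenated, so one route per facility is no restriction. A route may pass through a closed location, as in [4, Section 3.2.1]. Feasible solutions exist because $G$ is connected.

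### 2.1 Optimality conditions

Contract each required component of $(V_R,\gamma(V_R))$ to a vertex, and let $T$ be a minimum spanning forest of the resulting multigraph. The edges that may be traversed twice are those of
$$E^y=R\cup T\cup\bigl(E\setminus\gamma(V_R)\bigr).\tag{1}$$
This is our first correction. In [4], $E^y=R\cup T_C$, where $T_C$ is a minimum spanning tree on the required components together with the locations outside $V_R$. The two definitions agree when $V=V_R$.

The cycle property of minimum spanning forests gives:

> $(*)$ The ends of any edge $e\notin E^y$ lie in $V_R$ and are joined by a path in $R\cup T$ on which every edge of $T$ costs at most $c_e$.

For $t\in\mathbb Z_{\ge0}^E$, let $G_t$ be the multigraph on $V$ with $t_e$ copies of each edge $e$. A pair $(t,Z)$ with $Z\subseteq D$ is *admissible* if:

- **A1:** $t_e\ge1$ for all $e\in R$, and $|Z|\le p$.
- **A2:** Every vertex of $G_t$ has even degree.
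- **A3:** No vertex of $Z$ is isolated in $G_t$, and every component of $G_t$ that meets $V_R$ also meets $Z$.

The cost of a pair is given by the formula in Definition 2.1. The pair of a feasible solution is admissible, because its routes are non-empty closed walks through the open facilities and cover $R$. The next proposition provides both directions of the validity proof.

**Proposition 2.2** *Every admissible pair can be turned into a feasible solution of no greater cost whose routes are vertex-disjoint, traverse each edge of $E^y$ at most twice, and traverse each other edge at most once.*

**Proof:** We apply three steps, none of which increases the cost.

*Step 1.* While some $t_e\ge3$, decrease it by two. The parities and components do not change, so the pair stays admissible.

*Step 2.* While some $e\notin E^y$ has $t_e=2$, set $t_e=0$. This preserves A1 and A2. It isolates no vertex, since both ends of $e$ are incident with required edges.

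If A3 now fails, a component has split into two parts, exactly one of which, say $B$, misses $Z$. The path given by $(*)$ leaves $B$ along some edge $e'$. Since $t_{e'}=0$, this edge is not required, so $e'\in T$ and $c_{e'}\le c_e$. Its end outside $B$ lies in $V_R$, and hence in a component that meets $Z$. Setting $t_{e'}=2$ therefore restores admissibility. Each iteration reduces the number of doubled edges outside $E^y$.

*Step 3.* In each component that meets $Z$, keep one facility open and close the others. A connected multigraph with even degrees has a closed walk using each of its edges exactly once (Euler's theorem [7]). Take such a walk of the component as the route of the remaining facility. By A1 and A3, these vertex-disjoint routes are non-empty and cover $R$. Discard all other components. ■

## 3 Mathematical programming formulation

The binary variables $x_e$ and $y_e$ indicate a first and a second traversal of $e$, with $y_e\le x_e$ and with $y_e=0$ for $e\notin E^y$. The binary variable $z_d$ indicates that $d$ is open. We abbreviate
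$$t=x+y,\qquad w=x-y,$$
so that $w_e=1$ if $t_e$ is odd and $w_e=0$ otherwise.

For $d\in D$ and $e\in\delta(d)$, the variable $h_{ed}$ stands for $(1-z_d)w_e$, and $h^d(X)=\sum_{e\in X}h_{ed}$. A feasible solution with $t\le2$ on $E^y$ and $t\le1$ elsewhere thus determines a binary vector $(x,y,z,h)$, which we call its *encoding*.

### 3.1 Return-to-facility constraints

Choose $S\subseteq V\setminus D$, a set $D'\subseteq D$ with $|D'|\ge2$, and, for each $d\in D'$, a set $H_d\subseteq\delta(S)\cap\delta(d)$ of odd cardinality. Let $H=\bigcup_{d\in D'}H_d$, and let $F$ consist of the edges of $\delta(S)\setminus H$ with no end in $D\setminus D'$. The RtFC printed as (32) in [4] is
$$w(F)+\sum_{d\in D\setminus D'}h^d\bigl(\delta(S)\cap\delta(d)\bigr)+\sum_{e\in H}(1-w_e)\ \ge\ z(D').\tag{2}$$
Our second correction adds the term $\sum_{d\in D'}h^d(H_d)$ to the left-hand side:
$$w(F)+\sum_{d\in D\setminus D'}h^d\bigl(\delta(S)\cap\delta(d)\bigr)+\sum_{d\in D'}\sum_{e\in H_d}(1-w_e+h_{ed})\ \ge\ z(D').\tag{3}$$
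The new term accounts for routes that leave $S$ through a closed location of $D'$. It vanishes when all the locations of $D'$ are open.

**Proposition 3.1** *The encoding of a feasible solution in which no two routes share an edge satisfies every inequality (3).*

**Proof:** Each edge of $\delta(S)$ has at most one end in $D$, so it contributes exactly one summand to the left-hand side of (3). All summands are non-negative. We assign to each open $d\in D'$ its own edge contributing one.

A closed walk crosses a cut an even number of times. Hence the set $A_d$ of edges of $\delta(S)$ that the route of $d$ traverses exactly once has even cardinality. As $|H_d|$ is odd, some edge $e_d$ belongs to exactly one of $A_d$ and $H_d$. No other route uses $e_d$, since this edge is incident with $d$ or lies on the route of $d$.

- If $e_d\in H_d\setminus A_d$, then $w_{e_d}=0$, and $e_d$ contributes one to the last sum.
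- If $e_d\in A_d\setminus H_d$, then $w_{e_d}=1$. Either $e_d\in F$, or $e_d$ has an end $d'\in D\setminus\{d\}$. In the latter case $d'$ is closed, because the route of $d$ visits it, and so $h_{e_dd'}=1$. Either way $e_d$ contributes one.

The edges $e_d$ are distinct. Indeed, if $e_d=e_{d'}$ with $d\ne d'$, then neither route uses this edge, so it lies in $H_d\cap H_{d'}=\emptyset$. ■

### 3.2 MILP formulation for MC-$p$-LARP and MC-LARP

The formulation is
$$\text{minimize}\quad\sum_{d\in D}f_dz_d+\sum_{e\in E}c_e(x_e+y_e)$$
subject to the RtFCs (3) and
$$(x+y)(\delta(d))\ge2z_d\qquad d\in D\tag{4}$$
$$(x+y)(\delta(S))\ge2\bigl(1-z(S\cap D)\bigr)\qquad S\subseteq V,\ S\cap V_R\ne\emptyset\tag{5}$$
$$w(\delta(S)\setminus H)+\sum_{e\in H}(1-w_e)\ge1\qquad S\subseteq V,\ H\subseteq\delta(S),\ |H|\text{ odd}\tag{6}$$
$$x_e=1\quad(e\in R),\qquad z(D)\le p\tag{7}$$
$$h_{ed}\le1-z_d,\qquad h_{ed}\le w_e,\qquad w_e\le z_d+h_{ed}\qquad d\in D,\ e\in\delta(d)\tag{8}$$
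$$y\le x,\qquad y_e=0\quad(e\notin E^y),\qquad x,y,z,h\text{ binary}.\tag{9}$$

Apart from the corrections (1) and (3), this is formulation (29)–(42) of [4]. Constraints (6) are the cocircuit inequalities of Barahona and Grötschel [1], applied to $w$.

**Proposition 3.2 (Main result)** *Formulation (3)–(9), with $E^y$ given by (1), has the same optimal value as the LARP, and in particular is valid in this sense for the MC-$p$-LARP and the MC-LARP. More precisely:*

*a) For every feasible solution there is a point of (3)–(9) of no greater cost.*

*b) Every point of (4)–(9) gives a feasible solution of no greater cost. It is obtained by keeping one open facility in each component of $G_{x+y}$ that has any, and taking an Euler tour of that component as its route.*

**Proof:** Assume (9), and put $Z=\{d:z_d=1\}$. Constraints (8) say that $h_{ed}=(1-z_d)w_e$. We claim that (4)–(7) say exactly that $(t,Z)$ is admissible.

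Constraints (7) are A1. An inequality (6) fails exactly when $H=\{e\in\delta(S):w_e=1\}$. Thus (6) says that $t(\delta(S))$ is even for every $S$, which is equivalent to A2. Given this, $t(\delta(S))\ge2$ is equivalent to $t(\delta(S))>0$. So (4) says that no vertex of $Z$ is isolated, and (5) says that no union of components of $G_t$ meets $V_R$ and misses $Z$. Together they are A3, which proves the claim.

a) Apply Proposition 2.2 to the pair of the given solution. The resulting solution has an encoding. This encoding satisfies (4)–(9) by the above, and (3) by Proposition 3.1.

b) By the claim, $(t,Z)$ is admissible. Apply Proposition 2.2, in which Steps 1 and 2 have nothing to do because of (9). ■

**Remark 3.1** Part b) does not use (3), so the result holds with any subfamily of (3), including the empty one. This is consistent with the report in [4] that RtFCs were rarely generated. Moreover, if all $f_d>0$ and the point is optimal, then no facility is closed in b), since closing one would give a cost below the optimum.

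One may prefer a formulation in which every point is already the encoding of a feasible solution. It suffices to add
$$\sum_{e\in P}(1-x_e)\ge z_d+z_{d'}-1\qquad d,d'\in D,\ d\ne d',\ P\text{ a }d\text{–}d'\text{ path}\tag{10}$$
$$(x+y)(\delta(S))\ge2\bigl(x_e-z(S\cap D)\bigr)\qquad S\subseteq V,\ e\in\gamma(S).\tag{11}$$
Inequalities (10) adapt the usual path inequalities for multiway cuts [2] to variable terminals, and are related to the chain barring constraints of [9]. Inequalities (11) are an aggregated form of the three-index connectivity constraints of [4].

**Proposition 3.3** *The points of (3)–(11) are exactly the encodings of feasible solutions with vertex-disjoint routes. The optimal value of (3)–(11) is that of the LARP.*

**Proof:** Consider a point of (4)–(9). It satisfies (10) exactly when no component of $G_t$ contains two open facilities. Since all cuts are even, it satisfies (11) exactly when every component with an edge contains an open facility. By Euler's theorem, both conditions hold exactly when the components with edges can be taken as the routes of a feasible solution. Such a point satisfies (3) by Proposition 3.1. The last assertion follows from Proposition 2.2. ■

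In particular, (10) and (11) impose condition O5 without additional variables, which was left open in [4, Section 3.2.2].

## 4 Limits of the formulation

The instances below satisfy the standing assumptions of [4]. They have $V=V_R\cup D$, three potential locations, and at most one location in each required component. Their graphs are unchanged by the shortest path simplification used there.

### 4.1 Need for the two corrections

**Proposition 4.1** *With the printed RtFCs (2) in place of (3), the optimal value of the formulation can exceed that of the MC-$p$-LARP and of the MC-LARP, whatever set $E^y$ is used.*

**Proof:** Let $G$ be the cycle $d_1v_1d_2v_2d_3v_3d_1$ with unit costs, $D=\{d_1,d_2,d_3\}$ and $R=\{d_1v_1,d_2v_2,d_3v_3\}$. Opening one facility and going once around the cycle is feasible and has routing cost 6.

Consider a point of the formulation. By (5), some $d_i$ is open, and by (6), $w$ is constant on the cycle. If $w\equiv1$, take $S=\{v_i\}$, $D'=\{d_i,d_{i+1}\}$ and $H=\delta(v_i)$, with indices modulo 3. Then (2) reads $0\ge z(D')$, which is false.

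Hence $w\equiv0$, and every edge that is used is used twice. With $k$ open facilities, $G_t$ has at most $k$ components, so the routing cost is at least $2(6-k)$. For the MC-$p$-LARP with $p=1$, the formulation therefore has value at least 10, although a solution of cost 6 exists. For the MC-LARP with $f\equiv2$, it has value at least 12, although a solution of cost 8 exists. ■

**Proposition 4.2** *With $E^y=R\cup T_C$ in place of (1), the optimal value of the formulation can exceed that of the LARP, even if all RtFCs are omitted.*

**Proof:** Take required edges $d_1a$ and $d_2b$ of cost 1, an edge $ab$ of cost 3, and edges $ad_3$ and $bd_3$ of cost 2. Let $D=\{d_1,d_2,d_3\}$, $p=1$ and $f=0$. The route $d_1\,a\,b\,d_2\,b\,a\,d_1$ costs 10.

Here $T_C=\{ad_3,bd_3\}$, so the formulation cannot double $ab$. Parity forces both required edges to be doubled, at cost 4, and forces $w$ to be constant on the triangle $abd_3$. If $w=1$ there, the triangle costs 7. If $w=0$ there, then $ab$ is unused. Since $p=1$, the vertices $a$ and $b$ must then be connected by doubling the other two edges, at cost 8. The total is at least 11. ■

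**Remark 4.1** The hypothesis that routes share no edge cannot be removed from Proposition 3.1. Take the two routes $d_1uvd_1$ and $d_2uvd_2$, with $uv\in R$. For $S=\{u\}$ and $D'=\{d_1,d_2\}$, both (2) and (3) read $0\ge2$. By Proposition 2.2, excluding such solutions does not affect the optimal value.

### 4.2 Recognition of feasible vectors

The argument in [4] aims to show that a binary vector satisfying the other constraints violates an RtFC whenever it is not a feasible solution for its own set of open facilities. This is false for both versions of the RtFCs. Our construction uses the familiar relation between disjoint joins and edge colourings of cubic graphs (see, e.g., [11]).

Let $K$ be a connected simple cubic graph. Form $G$ by adding three locations $d_1,d_2,d_3$, each adjacent to every vertex of $K$. Take $R=E(K)$, unit costs and $p=3$. Let $\xi_K$ be the vector with $x\equiv1$, $y\equiv0$, $z\equiv1$ and $h\equiv0$.

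**Proposition 4.3** *The vector $\xi_K$ encodes a feasible solution if and only if $K$ is 3-edge-colourable. If $K$ has no bridge, then $\xi_K$ satisfies all of (2)–(9).*

**Proof:** In a solution encoded by $\xi_K$, every edge is traversed exactly once. The route of $d_i$ uses all the edges at $d_i$ and none at the other two locations. It therefore uses an odd number of edges of $K$ at each vertex of $K$. Three odd numbers with sum three all equal one, so the routes partition $E(K)$ into three perfect matchings.

Conversely, given such a partition, the $i$th matching and the edges at $d_i$ form triangles through $d_i$. These concatenate into a route.

For the second assertion, $G$ is connected and its degrees, $6$ and $|V(K)|$, are even. So the pair of $\xi_K$ is admissible and (4)–(9) hold. Both (2) and (3) reduce to
$$|\delta_K(S)|+\sum_{d\in D'}\bigl(|S|-|H_d|\bigr)\ge|D'|,$$
where $\delta_K(S)$ is the cut of $S$ in $K$, and $|H_d|\le|S|$. If $|S|$ is even, each term of the sum is at least one. If $|S|$ is odd, then $|\delta_K(S)|$ is odd because $K$ is cubic, and is at least three because $K$ has no bridge. ■

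The Petersen graph is cubic, has no bridge and is not 3-edge-colourable. It therefore gives a point that satisfies (2)–(9) and encodes no feasible solution.

Other constraints are unlikely to help. Holyer [8] proved that deciding whether a cubic graph is 3-edge-colourable is NP-complete. Suppose that a system of constraints on $(x,y,z,h)$ accepted all encodings of feasible solutions with edge-disjoint routes, and accepted only encodings of feasible solutions. Then $\xi_K$ would violate the system exactly when $K$ is not 3-edge-colourable. If violations had certificates of polynomial size, checkable in polynomial time, it would follow that NP = coNP.

## 5 Conclusions

With the corrections (1) and (3), the two-index formulation of [4] solves the MC-$p$-LARP and the MC-LARP on every connected undirected graph with non-negative costs. The proof consists of a reduction to vertex-disjoint routes and a parity count. It is short because it never decomposes a traversal vector among a prescribed set of facilities in one component. That task is NP-hard already for three facilities, and the freedom to close facilities makes it unnecessary.
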